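# Laminar Hierarchical Clustering on the Line

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A hierarchical clustering arranges a set of points in a binary tree so that similar points meet far from the root. Dasgupta [Das16] turned this aim into an optimization problem, which is NP-hard in general. For points on a line one expects an optimal tree in which every cluster is an interval. Such a tree is called laminar.

The main structural theorem of Herold's report [Her21, Theorem 3] says that a laminar optimum exists for at most four points. Its proof lists non-laminar trees and improves them one at a time. The listed cases and their reflections cover four of the ten non-laminar trees; the six whose root splits off a middle point are not treated. The report also describes an exhaustive check for five and six points, and leaves larger inputs open. We know of no other proof. Other work on Euclidean inputs gives approximation guarantees [CCNY18, VCC+21].

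In Section 3.1 we replace the list of trees by a single observation, which proves the four-point theorem in a few lines. In Sections 3.2 and 3.3 we prove the theorem for every number of points. That argument is longer than the four-point proof, but it uses only the recurrence for the optimal cost and enumerates no trees. In Section 4 we deduce an exact cubic algorithm. We also shorten the proof of the report's quadratic bound for Average Linkage [Her21, Theorem 6]. No proof below depends on a cited result.

## 2 Definitions

Let $V=\{v_1<\dots<v_n\}\subset\mathbb R$, with a symmetric real weight $w_{xy}$ on each pair of distinct points. A *hierarchical clustering* (HC) is a rooted binary tree $\mathcal T$ with leaf set $V$. Its *clusters* are the leaf sets of its rooted subtrees, and $T(x,y)$ is the smallest cluster containing $x$ and $y$. The *cost* [Das16] and the *revenue* [MW17] are

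$$\mathcal F^-(\mathcal T)=\sum_{x<y}w_{xy}\,|T(x,y)|,\qquad \mathcal F^+(\mathcal T)=\sum_{x<y}w_{xy}\,\bigl(n-|T(x,y)|\bigr).$$

Their sum does not depend on $\mathcal T$. Hence the same trees minimize the cost and maximize the revenue, and we call them *optimal*.

An *interval* of $S\subseteq V$ is a set of consecutive elements of $S$. A tree is *laminar* if each cluster is an interval of its leaf set.

In *1D-HC* the weights are $w_{xy}=f(|x-y|)$ for a non-increasing function $f$. They satisfy

$$w_{xz}\le\min\{w_{xy},w_{yz}\}\qquad\text{for all }x<y<z.$$

Any real weights with this property are called *Robinson* [Rob51]. They are *strictly Robinson* if the inequality is always strict, as it is for the Gaussian kernel.

We write $X<Y$ if all of $X$ lies to the left of all of $Y$. For disjoint $X$ and $Y$ we put $w_{X,Y}=\sum_{x\in X,\,y\in Y}w_{xy}$.

## 3 Structural properties of HC

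### 3.1 Four points have a laminar optimum

**Theorem 1.** *Every 1D-HC instance with at most four points has a laminar optimal tree.*

*Proof.* For $n\le2$ there is only one tree. For $n=3$ the revenue is the weight of the pair merged first, so we merge a closest pair.

Let $n=4$ and name the points by their indices. Reflect the line if necessary so that $v_2-v_1\le v_4-v_3$. Then *every pair containing $4$ is at least as far apart as its complementary pair*, and so is no heavier.

Let $x\ge y\ge z=w_{13}$ be the three weights in the triple $123$. The laminar tree that merges the heavier of $12$ and $23$, completes this triple, and adds $4$ last earns $2x+y+z$.

A tree with a $3+1$ root split earns the three weights of one triple with coefficients $2,1,1$. Replacing the pairs containing $4$ by their complements gives the three pairs of $123$, so the tree earns at most $2x+y+z$. A non-laminar tree with a $2+2$ root split pairs $4$ with $1$ or $2$. That pair has weight at most $z$, so the tree earns at most $2x+2z$. Thus no non-laminar tree beats our laminar one. $\square$

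### 3.2 Optimal splits satisfy exchange inequalities

For $S\subseteq V$ let $c(S)$ be the minimum cost of a tree on $S$, with $c(S)=0$ if $|S|\le1$. A pair separated at the root has coefficient $|S|$, and every other pair has the same coefficient as in its own subtree. This gives Dasgupta's recurrence

$$c(S)=\min_{(C,D)}\bigl(c(C)+c(D)+|S|\,w_{C,D}\bigr),\tag{1}$$

where $(C,D)$ ranges over the splits of $S$ into two non-empty parts. We call a minimizing split *optimal*. An optimal tree consists of an optimal split and two optimal subtrees.

For disjoint $X$ and $Y$, the price of insisting on the split $(X,Y)$ is

$$\Delta(X,Y)=c(X)+c(Y)+|X\cup Y|\,w_{X,Y}-c(X\cup Y)\ \ge\ 0.$$

It is zero if the split is optimal or one part is empty. For sets $X$ and $Z$ that are both disjoint from $Y$, define

$$g_Z(X,Y)=\Delta(X,Y)+|Z|\,w_{X,Y}-|X|\,w_{Y,Z}.\tag{2}$$

If $X$ and $Z$ are also disjoint from each other, then

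$$g_Z(X,Y)=\Delta(X,Y\cup Z)+\Delta(Y,Z)-\Delta(X\cup Y,Z),\tag{3}$$

since both sides expand to $c(X)+c(Y)-c(X\cup Y)+|X\cup Y\cup Z|\,w_{X,Y}-|X|\,w_{Y,Z}$.

So $g_Z(X,Y)$ is the saving in passing from the tree $(X,(Y,Z))$ to the tree $(X\cup Y,Z)$, with each listed set clustered optimally. Identity (3) is a form of the rotation lemma of Høgemo et al. [HBB+21, Lemma 1].

**Lemma 2.** *Let $w$ be Robinson and let $(C,D)$ be an optimal split of $S$. Put $e(Y)=g_D(Y,C\setminus Y)$ for $Y\subseteq C$, and $e(Y)=g_C(Y,D\setminus Y)$ for $Y\subseteq D$. Then:*

* *(a) $e(Y)\ge0$.*
* *(b) If $X\cap S=\emptyset$, then $g_D(X,C)\le\Delta(X,S)$.*
* *(c) If $X\subseteq D$, then $g_D(X,C)\le e(X)$.*
* *(d) If $C<D$ and $Y$ is an interval of $S$, then $\Delta(Y,S\setminus Y)\le e(Y\cap C)+e(Y\cap D)$.*

*Parts (b) and (c) also hold with $C$ and $D$ exchanged.*

*Proof.* We use (3) together with $\Delta\ge0$ and $\Delta(C,D)=0$.

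(a) For $Y\subseteq C$ we get $e(Y)=\Delta(Y,S\setminus Y)+\Delta(C\setminus Y,D)$. The case $Y\subseteq D$ is symmetric.

(b) Here $g_D(X,C)=\Delta(X,S)-\Delta(X\cup C,D)$.

(c) Replacing $D$ by $D\setminus X$ lowers both $|D|\,w_{X,C}$ and $|X|\,w_{C,D}$ by $|X|\,w_{X,C}$. Hence

$$g_D(X,C)=g_{D\setminus X}(X,C)\le\Delta(X,S\setminus X)+\Delta(C,D\setminus X)=e(X).$$

(d) Let $P=C\setminus Y$, $Q=C\cap Y$, $R=D\cap Y$ and $U=D\setminus Y$ have sizes $p,q,r,u$. Put

$$K=c(P)+c(Q)+c(R)+c(U)-c(C)-c(D)+|S|\,(w_{P,Q}+w_{R,U}).$$

Expanding the definitions, with $c(S)=c(C)+c(D)+|S|\,w_{C,D}$, gives

$$\begin{aligned}
e(Q)+e(R)&=K-(q+r)\,w_{P,U}-q\,w_{P,R}-r\,w_{Q,U},\\
\Delta(Y,S\setminus Y)+\Delta(Q,R)+\Delta(P,U)&=K-(q+r)\,w_{P,U}-p\,w_{Q,R}-u\,w_{Q,R}.
\end{aligned}$$

It remains to see that $q\,w_{P,R}\le p\,w_{Q,R}$ and $r\,w_{Q,U}\le u\,w_{Q,R}$. All four terms vanish if $Q$ or $R$ is empty. Otherwise $P<Q<R<U$, and the two inequalities are the Robinson condition summed over $P\times Q\times R$ and over $Q\times R\times U$. $\square$

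### 3.3 Every instance has a laminar optimum

If the two sides of a split alternate along the line, the blocks of one side fill the gaps of the other. The next lemma compares the blocks of a set with the blocks in its gaps. Each block is weighted by the reciprocal of its size, a device suggested by Zykov symmetrization in extremal graph theory.

**Lemma 3.** *Let $w$ be Robinson, and let $Y_0<X_1<Y_1<\dots<X_k<Y_k$ be non-empty subsets of $V$. Suppose that $S=Y_0\cup\dots\cup Y_k$ has a laminar optimal tree. Then for every $Z\subseteq V\setminus S$,*

$$\sum_{i=0}^k\frac{g_Z(Y_i,S\setminus Y_i)}{|Y_i|}\ \le\ \sum_{i=1}^k\frac{g_Z(X_i,S)}{|X_i|}.$$

*The inequality is strict if $w$ is strictly Robinson, $k\ge1$ and $Z\ne\emptyset$.*

*Proof.* We use induction on $|S|$. For $k=0$ both sides are zero. For $k\ge1$ we compare the three terms of (2) separately.

The third term contributes $-k\,w_{S,Z}$ to each side, because each point of $S$ lies in exactly $k$ of the sets $S\setminus Y_i$.

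For the second term, fix $v\in Y_j$. Match each $Y_i$ with $i\neq j$ to its neighbour in the direction of $v$, namely $X_{i+1}$ if $i<j$ and $X_i$ if $i>j$. This uses each of $X_1,\dots,X_k$ once. The neighbour lies between $Y_i$ and $v$, so its average weight to $v$ is at least that of $Y_i$. Summing over $v\in S$ gives

$$\sum_{i=0}^k\frac{w_{Y_i,S\setminus Y_i}}{|Y_i|}\le\sum_{i=1}^k\frac{w_{X_i,S}}{|X_i|},$$

strictly if $w$ is strictly Robinson. We multiply this by $|Z|$.

For the first term, let $C<D$ be the root split of a laminar optimal tree on $S$, and define $e$ as in Lemma 2. Both $C$ and $D$ have laminar optimal trees. Say $C$ meets $Y_0,\dots,Y_s$ and $D$ meets $Y_t,\dots,Y_k$, where $t\in\{s,s+1\}$. Then

$$\begin{aligned}
\sum_{i=0}^k\frac{\Delta(Y_i,S\setminus Y_i)}{|Y_i|}
&\le\sum_{i=0}^s\frac{e(Y_i\cap C)}{|Y_i\cap C|}+\sum_{i=t}^k\frac{e(Y_i\cap D)}{|Y_i\cap D|}\\
&\le\sum_{i=1}^s\frac{g_D(X_i,C)}{|X_i|}+\sum_{i=t+1}^k\frac{g_C(X_i,D)}{|X_i|}\\
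&\le\sum_{i=1}^k\frac{\Delta(X_i,S)}{|X_i|}.
\end{aligned}$$

The first step uses Lemma 2(d), and then (a) to shrink the denominators. The second is the induction hypothesis for $C$ with $Z=D$ and for $D$ with $Z=C$. The third uses Lemma 2(b) and $\Delta\ge0$. $\square$

**Theorem 4.** *For Robinson weights, and in particular for every 1D-HC instance, some optimal tree is laminar. For strictly Robinson weights, every optimal tree is laminar.*

*Proof.* First let $w$ be strictly Robinson. We use induction on $n$, the case $n=1$ being trivial. Take an optimal tree with root split $(A,B)$, and define $e$ for this split. Its subtrees are optimal, so they are laminar trees on $A$ and on $B$.

A *run* is a maximal interval of $V$ contained in $A$ or in $B$. It is *inner* if it is neither the first nor the last run. If there is no inner run, then $A$ and $B$ are intervals and we are done.

Suppose there is one. The gaps between the runs of $A$ are exactly the inner runs of $B$. So Lemma 3 with $S=A$ and $Z=B$, followed by Lemma 2(c), gives

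$$\sum_{\text{runs }Y\subseteq A}\frac{e(Y)}{|Y|}\le\sum_{\text{inner runs }X\subseteq B}\frac{e(X)}{|X|}.$$

The same holds with $A$ and $B$ exchanged. Since an inner run exists, at least one of the two inequalities is strict. Adding them gives

$$\sum_{\text{all runs }Y}\frac{e(Y)}{|Y|}<\sum_{\text{inner runs }Y}\frac{e(Y)}{|Y|},$$

which contradicts $e\ge0$.

Now let $w$ be any Robinson weights. For $\varepsilon>0$ the weights $w_{xy}-\varepsilon|x-y|$ are strictly Robinson, so their optimal trees are laminar. There are only finitely many trees, so for small enough $\varepsilon$ these trees are also optimal for $w$. $\square$

## 4 Algorithms

We count arithmetic operations, comparisons and evaluations of $w$ at unit cost. Both algorithms use a standard table of two-dimensional prefix sums [Cro84]. Sort the points, name them by their indices, set $w_{aa}=0$, and let

$$M[i,j]=\sum_{a\le i,\ b\le j}w_{ab}\qquad(0\le i,j\le n).$$

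The rule $M[i,j]=w_{ij}+M[i-1,j]+M[i,j-1]-M[i-1,j-1]$ fills the table in $O(n^2)$ time. For disjoint intervals $I=(a,b]$ and $J=(s,t]$ we then get, in constant time,

$$w_{I,J}=M[b,t]-M[a,t]-M[b,s]+M[a,s].\tag{4}$$

### 4.1 Average Linkage

Average Linkage starts from singletons and repeatedly merges two clusters $A,B$ that maximize $w_{A,B}/(|A||B|)$. Nearest-neighbour chains give a quadratic implementation even for arbitrary weights; see [Mül11]. On the line, it is enough to combine (4) with the observation of [CCNY18, Lemma 3.1] that only neighbours need to be merged. This removes the update formula and the amortized analysis used in [Her21].

**Theorem 5.** *On 1D-HC instances, Average Linkage has an implementation that takes $O(n^2)$ time.*

*Proof.* For clusters $A<B<C$, averaging the Robinson condition over $A\times B\times C$ gives $w_{A,C}/(|A||C|)\le w_{A,B}/(|A||B|)$. So while all clusters are intervals, some best pair is adjacent, and merging it leaves all clusters intervals. By (4), scanning the adjacent pairs takes $O(n)$ time in each of the $n-1$ rounds. $\square$

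### 4.2 Optimal

Herold's dynamic program finds the best laminar value, with a stated running time of $O(n^4)$ [Her21, Theorems 13 and 15]. Theorem 4 shows that this value is the true optimum, and (4) saves a factor of $n$.

**Theorem 6.** *For Robinson weights on an ordered set, and in particular for 1D-HC, an optimal tree can be computed in $O(n^3)$ time.*

*Proof.* Write $c[i,j]$ for the optimal cost of the interval $[i,j]$, so that $c[i,i]=0$. By Theorem 4, the minimum in (1) is attained by a split into two intervals. Hence, for $i<j$,

$$c[i,j]=\min_{i\le k<j}\Bigl(c[i,k]+c[k+1,j]+(j-i+1)\,w_{[i,k],[k+1,j]}\Bigr).$$

Evaluate the $O(n^2)$ entries in order of increasing length. Each takes $O(n)$ time by (4), and the minimizing indices determine an optimal tree. $\square$

## References

[CCNY18] Moses Charikar, Vaggos Chatziafratis, Rad Niazadeh, and Grigory Yaroslavtsev: Hierarchical clustering for Euclidean data. arXiv:1812.10582, 2018.

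[Cro84] Franklin C. Crow: Summed-area tables for texture mapping. *SIGGRAPH*, 1984.

[Das16] Sanjoy Dasgupta: A cost function for similarity-based hierarchical clustering. *STOC*, 2016.

[HBB+21] Svein Høgemo, Benjamin Bergougnoux, Ulrik Brandes, Christophe Paul, and Jan Arne Telle: On Dasgupta's hierarchical clustering objective and its relation to other graph parameters. arXiv:2105.12093, 2021.

[Her21] Martin Herold: *Hierarchical Clustering*. Practical course report, Julius-Maximilians-Universität Würzburg, 2021.

[Mül11] Daniel Müllner: Modern hierarchical, agglomerative clustering algorithms. arXiv:1109.2378, 2011.

[MW17] Benjamin Moseley and Joshua Wang: Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. *NIPS*, 2017.

[Rob51] W. S. Robinson: A method for chronologically ordering archaeological deposits. *American Antiquity* 16, 1951.

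[VCC+21] Danny Vainstein, Vaggos Chatziafratis, Gui Citovsky, Anand Rajagopalan, Mohammad Mahdian, and Yossi Azar: Hierarchical clustering via sketches and hierarchical correlation clustering. arXiv:2101.10639, 2021.
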